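# Temporal Point Process Graphical Models under Strong Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard models of cortical circuits use feedback inhibition so strong that the norm of the transfer matrix diverges. The mixing and concentration inequalities behind high-dimensional inference for Hawkes processes exclude this regime. We study nonlinear Hawkes networks on $p$ nodes with an exponential kernel and transfer matrix $W-\gamma\mathbf 1\mathbf 1^{\mathrm T}$. Here $W$ is any signed matrix of small operator norm, and the inhibitory gain $p\gamma$ may be as large as $p/\log^2p$. We prove that the correlation time of the network has exact order $1+p\gamma^2$. Balanced networks therefore forget their past in bounded time, and the classical scaling $\gamma\asymp p^{-1/2}$ is the strongest inhibition for which this holds. Beyond that scaling the discreteness of events creates a slow mode. Covariances and time averages nevertheless obey dimension-free bounds at every strength. The same number $p\gamma^2$ controls the invariance of the network to a common drive.

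**Keywords:** balanced networks; concentration inequalities; Hawkes processes; high-dimensionality; inhibition; mixing

## 1 Introduction

Networks of point processes are a standard model for simultaneously recorded neurons. Lyu, Wang and Lin (2021) introduced temporal point process graphical models to analyze the recordings of Bolding and Franks (2018). In those recordings the piriform cortex represents an odor almost independently of its concentration, and the mechanism is strong, global feedback inhibition. Such inhibition also underlies the balanced state of van Vreeswijk and Sompolinsky (1996), where each neuron has $K$ inputs of size $K^{-1/2}$, and the tightly balanced networks of Boerlin, Machens and Denève (2013).

Inference from a single recording usually requires the network to forget its past at a rate that does not depend on its size. Lyu, Wang and Lin use a concentration inequality of Chen et al. (2017) for this purpose. That inequality assumes that the absolute interaction strengths have row sums below one. In a balanced network these sums are of order $\sqrt K$, and so is the operator norm of the signed matrix. The circuits that motivate the model thus lie outside its theory.

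In this article, we determine how fast a network with strong global inhibition forgets. If every event inhibits every node by $\gamma$, the correlation time has exact order $1+p\gamma^2$. The remaining connections may have any signs and any pattern, provided their operator norm is below a constant. We also prove a variance bound and a Hoeffding inequality whose constants depend on neither $p$ nor $\gamma$.

There is a large literature on stability with inhibition. Brémaud and Massoulié (1996) treat Lipschitz links under a spectral condition on absolute values, and bounded links in fixed dimension. Costa et al. (2020) use renewal theory for a single node. The logarithmic-time recovery theorem of Linkerhägner et al. (2026) assumes weak excitatory interactions. Rigorous work on balanced networks describes limits as $p\to\infty$ (Pfaffelhuber, Rotter and Stiefel, 2022; MacLaurin and Vilanova, 2024; Quiñinao and Touboul, 2025). Mar et al. (1999) observed that global inhibition suppresses low-frequency noise. Kadmon, Timcheck and Ganguli (2020) analyzed a rate-model analogue of our network by mean-field methods.

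The closest functional inequalities concern Ising models, under operator-norm conditions (Bauerschmidt and Bodineau, 2019; Eldan, Koehler and Zeitouni, 2022) and with a large negative rank-one term (Anari, Koehler and Vuong, 2024). Our problem differs in three respects. First, the process is not reversible and its stationary law is unknown. Second, the feedback acts through a decaying trace, which makes the analogous dimension-free statement false when $p\gamma^2\to\infty$. Finally, we identify the slow mode responsible and obtain matching bounds. We claim no novelty for the perturbative treatment of a matrix of small norm. The contribution is the treatment of unbounded feedback.

The paper is organized as follows. Section 2 introduces the model, and Section 3 presents the method, examples and main theorems. Section 4 returns to concentration invariance, and Section 5 concludes. The proofs of the theorems are in the Appendix.

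We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_k$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. Positive constants $c,C$ may change from line to line. They depend only on $h$, $\rho$ and $\mu_{\max}$ in Assumption 1.

## 2 The Model with Strong Inhibition

Let $(N_1,\dots,N_p)$ be a multivariate point process with history $\mathcal H_t$, and put $\bar N=\sum_jN_j$. Define the traces and their sum by
$$x_k(t)=\int_{(-\infty,t]}e^{-(t-u)}\,dN_k(u),\qquad n_t=\sum_kx_k(t),$$
and write $x_t=(x_k(t))_{k\le p}$. We consider the model of Lyu, Wang and Lin with this exponential kernel, transfer matrix $B=W-\gamma\mathbf 1\mathbf 1^{\mathrm T}$ and backgrounds $\mu_j+\gamma p\rho$. The intensities are
$$\lambda_j(t)=h\big(U_j(t-)\big),\qquad U=\mu+\gamma(p\rho-n)\mathbf 1+Wx. \tag{1}$$
The term $\gamma p\rho$ is the strong external drive of a balanced network.

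For a bounded Lipschitz link a stationary version exists (Brémaud and Massoulié, 1996). We write $\pi$ for its law of $(n_0,x_0)$. We measure memory as follows.

**Definition 1.** For the stationary process, let
$$\alpha(t)=\sup_F\Big(\mathbb E\big|\mathbb E[F\mid\mathcal H_0]-\mathbb EF\big|^2\Big)^{1/2}.$$
The supremum is over complex $F$ with $|F|\le1$ that are determined by the events of all nodes after time $t$. The *correlation time* is $1+\inf\{t\ge0:\alpha(t)\le1/2\}$.

If $\alpha_R$ is the usual strong mixing coefficient, then $\alpha_R\le\alpha\le C\sqrt{\alpha_R}$. Throughout, we put
$$J=p\gamma^2,\qquad \omega=\min\{\sqrt p,\,1/\gamma\}.$$

## 3 Mixing and Concentration

### 3.1 Our Method

We work with bounded increasing links and a drive that inhibition can balance.

**Assumption 1.** The link $h$ is twice continuously differentiable, $h'>0$, and $h',h''$ are bounded. With $h_-=\inf h$ and $h_+=\sup h$, we have $0<h_-<\rho<h_+<\infty$. Moreover, $|\mu|\le\mu_{\max}\sqrt p$.

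We first describe the obstruction informally. Since
$$n_t=n_0+\bar N(0,t]-\int_0^tn_s\,ds, \tag{2}$$
events do not move the *phase* $n_t \bmod 1$. The phase can be randomized only through the integral in (2). Feedback of gain $p\gamma$ reduces the variance of that integral from about $pt$ to about $pt/(p\gamma)^2=t/J$. So the phase stays predictable for a time of order $J$.

The proof that nothing is slower has three ingredients.

1. Changing the node at which an event occurs leaves $n$ unchanged. Its effect is therefore controlled by $W$ alone, through a change of measure.
2. The effect of adding an event is a finite difference in $n$. The backward equation converts it into a derivative along the flow. In the equation for that derivative, inhibition appears as damping.
3. We run the process on the clock $\int_0^tn_s\,ds$, where the phase is deterministic. This yields a Poincaré inequality in which the phase accounts for the factor $J$.

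Martingale representations are a known route to Poincaré inequalities (Flint, Privault and Torrisi, 2019). The second ingredient is in the spirit of the time-shift calculus of Carlen and Pardoux (1990). The use of time-integrated dissipation is familiar from hypocoercivity (see Eberle et al., 2025).

### 3.2 Examples

The sigmoid link $h(u)=1+4e^u/(1+e^u)$ used by Lyu, Wang and Lin satisfies Assumption 1 for any $\rho\in(1,5)$.

*Balanced networks.* Let $A$ be the adjacency matrix of a directed graph with $\|A-(K/p)\mathbf 1\mathbf 1^{\mathrm T}\|\le C_0\sqrt K$, where $K\le p$. Ramanujan graphs satisfy this. So do Erdős–Rényi graphs of mean degree $K\ge\log p$, with high probability (Lei and Rinaldo, 2015). For the inhibitory network $B=-\beta A/\sqrt K$, we have
$$\gamma=\beta\sqrt K/p,\qquad \|W\|\le C_0\beta,\qquad J\le\beta^2 .$$
Our results apply for a small fixed $\beta$ and all $K$, although $\|B\|$ grows like $\beta\sqrt K$.

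*Tightly balanced networks.* If $\gamma=p^{-a}$ with $0<a<1/2$, then $\|B\|\asymp p^{1-a}$ and $J=p^{1-2a}$.

### 3.3 Theoretical Guarantees

**Assumption 2.** We have $0\le\gamma\le(\log p)^{-2}$, $\|W\|\le\epsilon_0$ and $p\ge p_0$. Here $\epsilon_0\in(0,1]$ and $p_0$ are fixed in the proofs and depend only on $h$, $\rho$ and $\mu_{\max}$.

The matrix $W$ need not be random, symmetric or sparse. Its permitted size does not shrink as $p$ or $\gamma$ grows.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $t\ge0$.*

*(a) We have*
$$1-\frac{C(1+t)}{J}\;\le\;\alpha(t)\;\le\;C\exp\Big(-\frac{ct}{1+J}\Big)+Ce^{-c\omega}.$$
*In particular, the correlation time lies between $c(1+p\gamma^2)$ and $C(1+p\gamma^2)$.*

*(b) Start the network from any traces $x\in[0,\infty)^p$. The law of all events after time $t+\log(2+\|x\|_1)$ is within total variation distance*
$$p^C\big(e^{-ct/(1+J)}+e^{-c\omega}\big)$$
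*of the stationary law.*

Since $\omega\ge\log^2p$, the term $e^{-c\omega}$ is smaller than every power of $p$. For the balanced networks above it is at most $e^{-c\sqrt p}$. Those networks have bounded correlation time, and they reach equilibrium in time $O(\log p)$ from any state of polynomial size. The tightly balanced networks have correlation time of order $p^{1-2a}$.

A blocking argument based on Theorem 1 would reduce the effective length of a recording from $T$ to $T/(1+J)$. The next theorem shows that Lipschitz statistics suffer no such loss. For $f:\mathbb R^p\to\mathbb R$, put
$$[f]=\sup_{x\in\mathbb R^p,\ 0<s\le1}\ \frac1s\Big(\sum_k|f(x+se_k)-f(x)|^2\Big)^{1/2}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, the process is stationary, and $[f]\le1$.*

*(a) We have $\operatorname{Var}f(x_0)\le C$. In particular, $\|\operatorname{Cov}(x_0)\|\le C$.*

*(b) If also $|f|\le1$ and $1\le T\le e^{c\omega}$, then for all $y>0$,*
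$$\mathbb P\Big(\Big|\frac1T\int_0^Tf(x_t)\,dt-\mathbb Ef(x_0)\Big|>y\Big)\le Ce^{-cTy^2}+Ce^{-c\omega}.$$

Part (a) gives the upper eigenvalue bound that Lyu, Wang and Lin assume. It also shows that the mean squared covariance between two nodes is $O(1/p)$, a form of the asynchronous state of Renart et al. (2010).

Part (b) applies to $f(x)=\varphi(\langle v,x\rangle)$ for every unit vector $v$ and every 1-Lipschitz $\varphi$ with $|\varphi|\le1$. Functions of this type are used to prove restricted strong convexity.

## 4 Application

We model a change in odor concentration by adding a common drive $\Delta$ to all inputs. Under strong inhibition, this amounts to a slight change in the unit of time.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $\gamma>0$ and $|\Delta|\le p\gamma\rho/2$. Put $\kappa=1+\Delta/(p\gamma\rho)$. Let $P$ be the law on $(0,T]$ of the stationary network, with initial traces $x_0$. Start the network with extra drive $\Delta$ from $\kappa x_0$, multiply its event times by $\kappa$, and let $\tilde P$ be the resulting law on $(0,T]$. Then*
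$$\mathrm{KL}(P\,\|\,\tilde P)\le C\Delta^2T/J .$$

*Proof.* Along a given sequence of events, the traces of the two networks satisfy
$$dx=-x\,dt+dN,\qquad d\tilde x=-\kappa^{-1}\tilde x\,dt+dN,\qquad \tilde x_0=\kappa x_0 .$$
Hence $\tilde x=x+(\kappa-1)\bar x$, where
$$\bar x_t=e^{-t/\kappa}x_0+\int_0^t\kappa^{-1}e^{-(t-s)/\kappa}x_s\,ds$$
is a weighted average of past traces. With $\bar n=\sum_k\bar x_k$, the intensities under $\tilde P$ are $\tilde\lambda_j=\kappa^{-1}h(\tilde U_j)$, where
$$\tilde U-U=(\kappa-1)\{\gamma(p\rho-\bar n)\mathbf 1+W\bar x\}.$$
By Jensen's inequality and Lemma 1(d) in the Appendix, $\mathbb E|\tilde\lambda-\lambda|^2\le Cp(\kappa-1)^2$. The divergence is at most $\mathbb E\sum_j\int_0^T(\lambda_j-\tilde\lambda_j)^2/\tilde\lambda_j\,dt$. Finally, $p(\kappa-1)^2=\Delta^2/(\rho^2J)$. $\square$

For a balanced network and fixed $\Delta$, the divergence per node and unit time is $O(1/K)$. When $J\to\infty$, the divergence of the whole network vanishes for fixed $T$. By Theorem 1, this is also the regime in which the correlation time diverges.

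## 5 Conclusion and Future Work

We have determined the correlation time of a nonlinear Hawkes network under global inhibition of nearly arbitrary strength. It is bounded up to the balanced scaling and grows like $p\gamma^2$ beyond it. Variances and time averages of Lipschitz statistics are unaffected by this slowdown.

Several restrictions remain. The constant $\epsilon_0$ is not optimized, and the bounds contain an additive term $e^{-c\omega}$. The proof uses an untruncated exponential kernel and a single source of strong feedback. Several strongly coupled populations would have several phases, and one change of clock would no longer make them all deterministic.

## A Appendix

The proof has three steps. First, Theorem 3 bounds the sensitivity of a functional to single events, uniformly in $\gamma$. Second, Theorem 4 turns this into a Poincaré inequality. Last, we deduce Theorems 1 and 2. Lemmas 1–3 are proved in Section A.5 and do not use these theorems.

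We write $\eta$ for any quantity bounded by $Ce^{-c\omega}$. Since $\omega\ge\log^2p$, the quantity $p^C\eta$ is again of this form. The constants in Lemmas 1–3 are chosen for $\|W\|\le1$, before $\epsilon_0$ is fixed.

**States.** We allow states $X=(n,x)\in[0,\infty)\times\mathbb R^p$ with $n\ne\sum_kx_k$. Under $\mathbb P_X$, the state decays at unit rate and jumps by $\mathbf e_j=(1,e_j)$ at the rate $\lambda_j$ given by (1). Put
$$\Lambda=\sum_j\lambda_j,\qquad G_j=h'(U_j),\qquad D_jf(X)=f(X+\mathbf e_j)-f(X).$$
With $\nabla$ the gradient in $x$, the generator is
$$\mathcal Lf=-n\,\partial_nf-\langle x,\nabla f\rangle+\langle\lambda,Df\rangle .$$
Lemma 1 provides sets of typical states $\mathcal K_1\subset\dots\subset\mathcal K_6$. We write $\sigma_i$ for the exit time from $\mathcal K_i$.

Let $dM_j=dN_j-\lambda_j\,dt$. Every square-integrable $F$ has a representation $F=\mathbb E_XF+\sum_j\int_0^\infty Z_j\,dM_j$ with $Z$ predictable (Brémaud, 1981, Chapter III). Define
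$$\mathcal D_t=\mathbb E\Big[\int_t^\infty e^{-(s-t)}|Z_s|^2ds\,\Big|\,\mathcal H_t\Big]\le\operatorname{Var}(F\mid\mathcal H_t)/h_- .$$

We use two families of functionals. Call $f=f(x)$ *regular* if $|f|\le1$, $[f]\le1$, and $f$ has two bounded continuous derivatives.

**Family I (real time).** Let $F=\int_{T_0}^{T_1}f(X_s)\,ds$, where $f$ is regular or $f(X)=n$. In the second case set $[f]=0$. Put $\tau=T_1$ and
$$V(t,X)=\int_{(T_0-t)_+}^{T_1-t}\mathbb E_Xf(X_s)\,ds,\qquad w=\partial_nV,\qquad b_t=\partial_nf\cdot\mathbb I(t\ge T_0),$$
$$q(t,X)=\mathbb E_Xf(X_{(T_0-t)_+})-\mathbb E_Xf(X_{T_1-t}),\qquad \mathcal R_t=[f]^2e^{-2(T_0-t)_+}.$$

**Family II (population clock).** Let $F_0$ be one of the following:

- a real functional of the events alone with $|F_0|\le1$, in which case put $\ell=0$;
- $F_0=f(x_0)$ with $f$ regular, in which case put $\ell=[f]$.

Write $g(X)=\mathbb E_XF_0$, and let $\mathcal D^0(X)$ be the value of $\mathcal D_0$ for $F_0$ under $\mathbb P_X$. For $n>0$ and $r\ge0$, put $r_t=r-\int_0^tn_s\,ds$. Let $\tau=\tau_r$ be the time at which $r_t=0$. Let $F$ be $F_0$ evaluated on the process shifted by $\tau$. Put
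$$V(X,r)=\mathbb E_Xg(X_{\tau_r}),\quad w=(\partial_n+\partial_r)V,\quad q=b=0,\quad \mathcal R_t=\ell^2\,\mathbb E[e^{-2(\tau-t)}\mid\mathcal H_t].$$

In both families, these quantities and $\mathcal D$ are functions of the current state and of $t$ or $r_t$, for $t\le\tau$. Before $\tau$ the integrand is $Z=DV$, evaluated at $X_{t-}$. We set $m=\nabla V$ and split $Z=\zeta\mathbf 1+Z^\circ$, where
$$\zeta=V(n+1,x)-V(n,x),\qquad Z_k^\circ=V(n+1,x+e_k)-V(n+1,x).$$
Lemma 3 shows that, up to time $\tau$,
$$\langle\lambda,Z\rangle=nw+\langle x,m\rangle-q, \tag{A.1}$$
$$dw_t=\big(w_t+\gamma\langle G_t,Z_t\rangle-b_t\big)\,dt+d(\text{local martingale}). \tag{A.2}$$

We also record crude bounds on $\mathcal K_6$. In Family II, $\mathcal D+w^2\le C$, by Lemma 2 and (A.1). In Family I, $\mathcal D+w^2\le\{p(1+T_1)\}^C$, by Lemma 1(d) and (A.12).

By Lemma 1(a), there is $c_0>0$ with $n\sum_jG_j/\Lambda\ge c_0p$ on $\mathcal K_6$. Put
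$$a=1+c_0p\gamma,\qquad dA_t=dt+d\bar N(t)/p .$$

**Theorem 3.** *In either family, let $X\in\mathcal K_5$, let $S\le\tau\wedge\sigma_5$ be a stopping time, and let $\delta\in\{0,1/2\}$. Then*
$$\frac pa w_0^2+\mathbb E_X\!\int_0^Se^{-\delta t}|Z_t|^2dt\le C\,\mathbb E_X\Big[e^{-\delta S}(pw_S^2+\mathcal D_S)+\int_0^Se^{-\delta t}\Big(\frac{q_t^2}p+\frac{pb_t^2}{a^2}\Big)dt+\int_{(0,S]}e^{-\delta t}\mathcal R_t\,dA_t\Big].$$

**Theorem 4.** *For $F_0$ as in Family II,*
$$\operatorname{Var}_\pi g\le C\pi(|Dg|^2)+C(1+J)\,\pi(\mathcal D^0)+C\ell^2+\eta .$$

### A.1 Proof of Theorem 3

The time $S$ is bounded, since $n\ge cp$ before $\sigma_5$. Put
$$\Psi=(|Z^\circ|^2+|m|^2)/p+q^2/p^2 .$$
Identity (A.1) reads
$$\Lambda\zeta=nw+\langle x,m\rangle-q-\langle\lambda,Z^\circ\rangle .$$
On $\mathcal K_5$ we have $|x|+|\lambda|\le C\sqrt p$ and $n\asymp\Lambda\asymp p$. Hence $\zeta=(n/\Lambda)w+O(\sqrt\Psi)$, and so
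$$|Z|^2\le Cp(w^2+\Psi),\qquad \langle G,Z\rangle=\frac{n\sum_jG_j}{\Lambda}\,w+O(p\sqrt\Psi). \tag{A.3}$$

Insert the second relation in (A.2). The drift of $w^2$ is at least $2aw^2-C|w|(a\sqrt\Psi+|b|)$. By Young's inequality,
$$w_t^2-\int_0^t\big(aw_s^2-Ca\Psi_s-Cb_s^2/a\big)\,ds\quad\text{is a submartingale up to } S. \tag{A.4}$$
Let $I=\mathbb E_X\int_0^Se^{-\delta t}|Z_t|^2dt$, which is finite. Integrate (A.4) against $(p/a)e^{-\delta t}$, and use $\delta\le a/2$ and (A.3). This gives
$$\frac paw_0^2+I\le C\,\mathbb E_X\Big[e^{-\delta S}pw_S^2+\int_0^Se^{-\delta t}\Big(|Z_t^\circ|^2+|m_t|^2+\frac{q_t^2}p+\frac{pb_t^2}{a^2}\Big)dt\Big]. \tag{A.5}$$

It remains to bound the terms in $Z^\circ$ and $m$. The process $Z^\circ$ is predictable and $\Lambda\ge h_-p$. In the expected integral of $|Z^\circ|^2$, we may therefore bound $dt$ by $d\bar N/(h_-p)$. At an event time $t$, Lemma 2 bounds $|Z_t^\circ|^2$ in terms of the state just after that event. Together with the bound on $m$ in Lemma 2, this yields
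$$\mathbb E_X\int_0^Se^{-\delta t}(|Z_t^\circ|^2+|m_t|^2)\,dt\le C\,\mathbb E_X\int_{(0,S]}e^{-\delta t}(\|W\|^2\mathcal D_t+\mathcal R_t)\,dA_t .$$

Since $d\bar N=dn+n\,dt$ and $n\le Cp$ up to time $S$, integration by parts gives
$$\int_{(0,u]}e^{-(u-t)/2}\,dA_t\le C\qquad(u\le S). \tag{A.6}$$
As $A$ is adapted, the conditional expectation in $\mathcal D_t$ can be dropped under the integral. By Fubini's theorem and (A.6) at $u=s\wedge S$,
$$\mathbb E_X\!\int_{(0,S]}e^{-\delta t}\mathcal D_t\,dA_t=\mathbb E_X\!\int_0^\infty|Z_s|^2\!\int_{(0,s\wedge S]}e^{-\delta t-(s-t)}\,dA_t\,ds\le C\big(I+\mathbb E_Xe^{-\delta S}\mathcal D_S\big).$$
Thus $I$ appears on the right of (A.5) with coefficient $C\|W\|^2$. Choose $\epsilon_0$ so that this coefficient is at most $1/2$, and absorb the term. $\square$

In Family II, (A.6) and $\tau\ge S$ also bound the term in $\mathcal R$. Theorem 3 then becomes
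$$\frac paw_0^2+\mathbb E_X\int_0^Se^{-\delta t}|Z_t|^2dt\le C\,\mathbb E_X\,e^{-\delta S}(pw_S^2+\mathcal D_S+\ell^2). \tag{A.7}$$

### A.2 Proof of Theorem 4

Write $\vartheta(X)=n\bmod1$. By (2), $\vartheta(X_{\tau_r})=\vartheta(X_0)-r$. Let $\eta_r$ denote any quantity bounded by $p^C(e^{-cr/p}+e^{-c\omega})$.

*Step 1: on the population clock, only the phase is remembered.* Take $X\in\mathcal K_3$, $S=\tau_r\wedge\sigma_4$ and $\delta=1/2$ in (A.7). If $S=\tau_r$, then $S\ge cr/p$. Lemma 1(b) therefore gives $\mathbb E_Xe^{-S/2}\le\eta_r$.

By (A.7) and the crude bounds, $w_0^2+\mathcal D_0+\mathcal R_0\le\eta_r$. With Lemma 2, this shows that $|w|+|m|\le\eta_r$ throughout $\mathcal K_3$. On $\mathcal K_2$ it follows that $|Z_k^\circ|\le\eta_r$, and then $|\zeta|\le\eta_r$ by (A.1).

For a phase $\theta$, let $n^\theta$ be the point of $[n_-,n_-+1)$ with that phase, where $n_-$ is as in Lemma 1. Put $\bar V_r(\theta)=V((n^\theta,0),r)$. From any state of $\mathcal K_2$, move $x$ to $0$ along a segment and then move $n$ by at most $Cp$ unit steps. This gives
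$$|V(X,r)-\bar V_r(\vartheta(X))|\le\eta_r\qquad(X\in\mathcal K_2).$$
The strong Markov property at $\tau_s$ and Lemma 1(b) now yield
$$|V(X,r+s)-\bar V_r(\vartheta(X)-s)|\le\eta_r\qquad(X\in\mathcal K_1,\ 0\le s\le1). \tag{A.8}$$

*Step 2: the invariant law on this clock.* Put $d\hat\pi=n\,d\pi/\pi(n)$. Let $\varphi$ be bounded. Changing variables from $t$ to $\int_0^tn_s\,ds$ in a stationary integral over $[0,T]$ shows that
$$\big|T\pi\big(n\,\mathbb E_\cdot\varphi(X_{\tau_r})\big)-T\pi(n\varphi)\big|\le2r\sup|\varphi| .$$
Letting $T\to\infty$, we see that $\hat\pi$ is invariant for $(X_{\tau_r})_{r\ge0}$. In particular, the phase is uniform under $\hat\pi$.

By Lemma 1, both $\pi$ and $\hat\pi$ give mass at most $\eta$ to $\mathcal K_1^c$, and they are comparable on $\mathcal K_6$. It therefore suffices to prove the theorem for $\hat\pi$. Take $r=p^2$, so that $\eta_r$ is of the form $\eta$. By invariance,
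$$\operatorname{Var}_{\hat\pi}g=\hat\pi\big(\operatorname{Var}_\cdot\, g(X_{\tau_r})\big)+\operatorname{Var}_{\hat\pi}V(\cdot,r). \tag{A.9}$$

*Step 3: the first term of (A.9).* Let $X\in\mathcal K_1$ and $S=\tau_r\wedge\sigma_2$. Since $S\le Cp$, we have $\mathbb P_X(\sigma_2\le\tau_r)\le\eta$. Hence
$$\operatorname{Var}_Xg(X_{\tau_r})\le h_+\mathbb E_X\int_0^S|Z_t|^2dt+\eta .$$
On $\{\tau_r<\sigma_2\}$, identity (A.1) at $r=0$ and Lemma 2 give
$$pw_S^2+\mathcal D_S\le C(|Dg|^2+\mathcal D^0+\ell^2)(X_{\tau_r}).$$
Apply (A.7) with $\delta=0$ and use the invariance of $\hat\pi$. The first term is at most $C\hat\pi(|Dg|^2+\mathcal D^0)+C\ell^2+\eta$.

*Step 4: the second term of (A.9).* For a uniform phase $\theta$,
$$\operatorname{Var}\bar V_r(\theta)=\tfrac12\int_0^1\mathbb E\{\bar V_r(\theta-s)-\bar V_r(\theta)\}^2ds .$$
By (A.8), Jensen's inequality and invariance, the second term is at most
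$$\int_0^1\hat\pi\big(\{V(\cdot,r+s)-V(\cdot,r)\}^2\big)ds+\eta\le\sup_{s\le1}\mathbb E_{\hat\pi}\{g(X_{\tau_s})-g(X_0)\}^2+\eta .$$
Apply Dynkin's formula to $g$ up to $\tau_s\wedge\sigma_2$, and pass to the population clock. The last expectation is at most
$$2\hat\pi\Big(\mathbb I_{\mathcal K_2}\big\{(\mathcal Lg/n)^2+h_+|Dg|^2/n\big\}\Big)+\eta .$$
On $\mathcal K_2$,
$$|\mathcal Lg/n|\le|\partial_ng|+C(|\nabla g|+|Dg|)/\sqrt p .$$
Lemma 2 gives $|\partial_ng|^2\le CJ\mathcal D^0$ and $|\nabla g|^2\le C(\mathcal D^0+\ell^2)$. This completes the proof. $\square$

### A.3 Proof of Theorem 1

*The upper bound in (a).* By treating real and imaginary parts separately, we may take $F$ real. For $0\le u\le t$, write $\mathbb E[F\mid\mathcal H_u]=g_u(X_u)$. Each $g_u$ is a function $g$ of Family II with $\ell=0$. In stationarity, define for $u\ge0$
$$v(u)=\operatorname{Var}\mathbb E[F\mid\mathcal H_u],\qquad z(u)=\int_u^\infty e^{-(s-u)}v'(s)\,ds .$$
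The function $v$ is absolutely continuous, with $v'(u)=\mathbb E\sum_j\lambda_j(u)Z_j(u)^2$. For almost every $u<t$, we therefore have $\pi(|Dg_u|^2)\le Cv'(u)$ and $\pi(\mathcal D^0)\le Cz(u)$. Theorem 4 gives
$$v\le Cv'+C(1+J)z+\eta .$$
Put $H=2v+z$. Then $H\le3$ and $H'=v'+z$, so
$$H\le C(1+J)H'+\eta\quad\text{almost everywhere on }[0,t].$$
Gronwall's inequality gives $v(0)\le H(0)\le3e^{-ct/(1+J)}+\eta$. Taking square roots proves the bound.

*The lower bound in (a).* We may assume $1+t\le J$, so that $1+t\le p$. Use Family I with $f=n$, $T_0=0$ and $T_1\in\{t,t+1\}$. Here $\mathcal R=0$ and $b=1$. Lemma 1(d) gives $|q|\le C/\gamma$ on $\mathcal K_2$. Thus
$$q^2/p+pb^2/a^2\le C/J .$$
Both $w$ and $\mathcal D$ vanish at $T_1$. Apply Theorem 3 with $\delta=0$ and $S=T_1\wedge\sigma_2$, and use the crude bounds on $\{\sigma_2<T_1\}$. This gives
$$\operatorname{Var}_X\int_0^{T_1}n_s\,ds\le C(1+t)/J\qquad(X\in\mathcal K_1). \tag{A.10}$$

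Now consider the weighted event count
$$\Theta_t=\int_{(t,t+1]}\frac{1-e^{-(t+1-s)}}{1-e^{-1}}\,d\bar N(s)=\frac1{1-e^{-1}}\int_t^{t+1}n_s\,ds-n_t .$$
The functional $F=\exp(2\pi\mathrm i\,\Theta_t)$ depends only on the events after $t$. By (2),
$$\Theta_t\equiv-n_0+\int_0^tn_s\,ds+\frac1{1-e^{-1}}\int_t^{t+1}n_s\,ds\pmod1 .$$
For a real random variable $Y$, we have $|\mathbb Ee^{\mathrm iY}|\ge1-\operatorname{Var}(Y)/2$. So (A.10) gives
$$|\mathbb E_XF|\ge1-C(1+t)/J\qquad(X\in\mathcal K_1).$$

The stationary mean of $F$, however, is small. The jumps of $u\mapsto\Theta_u$ are integers, so $\exp(2\pi\mathrm i\,\Theta_u)$ is stationary and absolutely continuous. Its derivative has mean zero. That is, $\mathbb E[\dot\Theta_tF]=0$, where
$$\dot\Theta_t=\frac{n_{t+1}-e^{-1}n_t}{1-e^{-1}} .$$
By Lemma 1(d), $p\rho\,|\mathbb EF|\le\mathbb E|\dot\Theta_t-p\rho|\le C/\gamma$. Hence $|\mathbb EF|\le C/(p\gamma)\le C/J$. Finally,
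$$\alpha(t)\ge\pi(|\mathbb E_\cdot F|)-|\mathbb EF|\ge1-C(1+t)/J .$$

*Part (b).* By Lemma 1(c), it suffices to start from $X\in\mathcal K_1$ and consider the events after $t$. The bound is trivial for $t\le1$. The distance decreases in $t$ and $p/(1+J)\ge\omega$, so we may also assume $t\le p$.

Let $F$ be a real functional of these events with $|F|\le1$ and stationary mean zero. Define $g_u$ as above, and put $\Gamma=\sup_{u\le t/2}|g_u|$. By Lemma 2, each $g_u$ is $C\sqrt p$-Lipschitz in the state, and hence so is $\Gamma$. By Dynkin's formula, $g_u(X)$ is $Cp^2$-Lipschitz in $u$ for $X\in\mathcal K_1$. Also $\pi(g_u^2)\le\alpha(t/2)^2$ for $u\le t/2$. Summing $g_u^2$ over a grid of mesh $\alpha(t/2)$ gives
$$\pi(\Gamma)\le p^C\alpha(t/2)^{1/2}+\eta .$$

Apply Family II to $F_0=\Gamma(X_{t/4}-e^{-t/4}X_0)$, which depends on the events alone. Put $r=c_1pt$ with $c_1$ small. Outside an event of probability $\eta$, we have $\tau_{r+1}\le t/4<\sigma_2$. For $0\le s\le1$, optional stopping and the Lipschitz bound on $\Gamma$ give
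$$|\mathbb E_XF|\le\mathbb E_X\Gamma(X_{\tau_{r+s}+t/4})+\eta\le V(X,r+s)+\eta_r .$$
Average over $s$. By (A.8) and the uniformity of the phase under $\hat\pi$,
$$\int_0^1V(X,r+s)\,ds\le\hat\pi(V(\cdot,r))+\eta_r=\hat\pi(g)+\eta_r\le C\pi(\Gamma)+\eta_r .$$
Part (a) now completes the proof. $\square$

### A.4 Proof of Theorem 2

Neither truncation nor mollification increases $[f]$. Moreover, $|f(x)-f(x')|\le[f]\,\|x-x'\|_1$, so mollifications converge uniformly.

*Part (a).* Assume $f(0)=0$ and truncate $f$ at $\pm p^2$. The error has second moment at most $\mathbb En_0^4/p^4\le C$. Divide the truncated function by $p^2$, mollify, and apply Theorem 4. Here $\mathcal D^0=0$ and $|Dg|\le\ell\le p^{-2}$. This gives $\operatorname{Var}f(x_0)\le C+p^4\eta\le C$. Linear $f$ give the covariance bound.

*Part (b).* We may take $f$ regular. By stationarity, we may use Family I with $T_0=p$ and $T_1=p+T$. Then $b=0$ and $|q|\le2$. Put
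$$\phi_t=e^{-(p-t)_+/2}+1/p .$$
We bound $Z$ pointwise in three steps. Each boundary term at an exit time is at most $\{p(1+T_1)\}^C\eta$. This is at most $p^{-2}$ when $T\le e^{c\omega}$ with $c$ small.

1. Apply Theorem 3 from time $t$, with $\delta=1/2$, up to $T_1$ or the exit from $\mathcal K_5$. This gives $\mathcal D_t\le C\phi_t$ on $\mathcal K_4$.
2. Lemma 2 then gives $\Psi_t\le C\phi_t/p$ on $\mathcal K_3$.
3. Integrate (A.4) against $e^{-a(s-t)}$, up to $T_1$ or the exit from $\mathcal K_3$. Since $\phi_s\le e^{(s-t)/2}\phi_t$ and $a\ge1$, this gives $w_t^2\le C\phi_t/p$ on $\mathcal K_2$.

By (A.3), $|Z_t|^2\le C\phi_t$ on $\mathcal K_2$. So the martingale $\sum_j\int Z_j\,dM_j$, stopped at $\sigma_2$, has jumps at most $C$. Its predictable variation is at most $C\int_0^{T_1}\phi_t\,dt\le CT$.

We use the Bernstein inequality for such martingales (Shorack and Wellner, 2009). With jumps at most $K$ and predictable variation at most $v$, the absolute value exceeds $\sqrt{2vu}+Ku/3$ with probability at most $2e^{-u}$. Since $\mathbb P(\sigma_2\le T_1)\le\eta$, we obtain
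$$\mathbb P\big(|F-\mathbb E[F\mid\mathcal H_0]|>Ty/2\big)\le2e^{-cTy^2}+\eta\qquad(0<y\le2).$$

It remains to control $\mathbb E[F\mid\mathcal H_0]$. Deleting all events before time $p/2$ changes $F$ by at most $e^{-p/2}n_{p/2}$. By Theorem 1(a), the standard deviation of $\mathbb E[F\mid\mathcal H_0]$ is therefore at most
$$T\alpha(p/2)+Cpe^{-p/2}\le\eta .$$
The claim is trivial unless $T^{-1/2}\le y\le2$. In that range, Chebyshev's inequality completes the proof. $\square$

### A.5 Ancillary Results

**Lemma 1.** *There are a constant $R$ and numbers $n_-\le p\rho\le n_+$ such that the sets*
$$\mathcal K_i=\big\{(n,x):|x|\le iR\sqrt p,\ \operatorname{dist}(n,[n_-,n_+])\le i\omega\big\},\qquad 1\le i\le6,$$
*have the following properties.*

*(a) On $\mathcal K_6$, we have $cp\le n\le Cp$, $\gamma|n-p\rho|\le C$ and $\sum_jG_j\ge cp$. For $i\le5$, one jump takes $\mathcal K_i$ into $\mathcal K_{i+1}$.*

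*(b) If $X\in\mathcal K_i$ and $i\le5$, then $\mathbb P_X(\sigma_{i+1}\le t)\le(1+t)\eta$ for all $t$. Hence $\mathbb E_Xe^{-\sigma_{i+1}/2}\le\eta$.*

*(c) For every $X$, we have $\mathbb P_X(X_t\notin\mathcal K_1)\le\eta$ whenever $t\ge\log(1+n+|x|)+C$. Hence $\pi(\mathcal K_1^c)\le\eta$.*

*(d) Starting from $\mathcal K_6$ or from $\pi$, we have $\mathbb En_t^4\le Cp^4$ and $\mathbb E|x_t|^2\le Cp$ for all $t$. Starting from $\mathcal K_5$ or from $\pi$, we also have $\gamma^2\mathbb E(n_t-p\rho)^2\le C$.*

*Proof.* We first control $x$. Let $y_t=x_t-e^{-t}x_0$ and $Q=(p+|y|^2)^{1/2}$. An event of node $j$ increases $Q$ by at most $\min\{1,(2y_j+1)/(2Q)\}$. Between events, $\dot Q\le\sqrt p-Q$. With $R_0=1+3h_+$, the drift of $e^Q$ is therefore at most
$$(R_0\sqrt p-Q)e^Q\le-e^Q+e^{R_0\sqrt p}.$$
It follows that $\mathbb Ee^{Q_t}\le e^{R_0\sqrt p}$. By optional stopping, for all $u,t\ge0$,
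$$\mathbb P_X\Big(\sup_{u\le s\le u+t}|y_s|>(R_0+1)\sqrt p\Big)\le(1+t)e^{-\sqrt p}. \tag{A.11}$$
Set $R=R_0+2$.

Suppose that $|x|\le7R\sqrt p$. Then $|\mu+Wx|\le C\sqrt p$. So all but an arbitrarily small fixed fraction of the coordinates of $\mu+Wx$ are bounded by a constant. Since $h_-<\rho<h_+$, there are constants $R'$ and $c'\in(0,h_-/2]$ such that

- $\Lambda\ge(\rho+c')p$ if $\gamma(p\rho-n)\ge R'$;
- $\Lambda\le(\rho-c')p$ if $\gamma(p\rho-n)\le-R'$.

Define
$$n_-=\max\{h_-p/2,\ p\rho-R'/\gamma\},\qquad n_+=\min\{2h_+p,\ p\rho+R'/\gamma\}.$$
Part (a) follows, because $\gamma\omega\le1$, $\omega\le\sqrt p$, and $h'$ is bounded below on compact sets.

We also have $\Lambda-n\ge c'p$ for $n\le n_-$, and $n-\Lambda\ge c'p$ for $n\ge n_+$. Put $\kappa_0=c'/(2h_+)$ and $\psi_\pm=e^{\pm\kappa_0(n-n_\pm)}$. While $|x|\le7R\sqrt p$,
$$\mathcal L\psi_\pm\le\{\pm\kappa_0(\Lambda-n)+\kappa_0^2h_+p\}\psi_\pm\le-cp\,\psi_\pm+Cp .$$
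On $\mathcal K_i$ we have $\psi_\pm\le e^{\kappa_0i\omega}$. Leaving $\mathcal K_{i+1}$ through the coordinate $n$ requires one of $\psi_\pm$ to reach $e^{\kappa_0(i+1)\omega}$. Optional stopping and (A.11) give (b).

For (c), apply (A.11) on $[t-C',t]$, where $C'$ is a large constant. Outside an event of probability $\eta$, we have $|x_s|\le R\sqrt p$ on that interval and $n_{t-C'}\le Rp$. On this event, the drift inequality bounds the expectation of $\psi_\pm(X_t)$ by $e^{Cp-cC'p}+C\le C$. Markov's inequality gives the claim. Integrating against $\pi$ and letting $t\to\infty$ gives $\pi(\mathcal K_1^c)\le\eta$.

The first two bounds in (d) follow by dominating the nodes by Poisson processes of rate $h_+$. The third follows from these, (a)–(c) and the Cauchy–Schwarz inequality. $\square$

**Lemma 2.** *The function $g$, and the function $V$ of Family I, are continuously differentiable in $(n,x)$. In Family II, $V$ has two derivatives in $x$, bounded uniformly in $(X,r)$. In both families, for every state $X$ and node $l$,*
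$$|m|^2(X)\le C(\|W\|^2\mathcal D+\mathcal R)(X),\qquad |Z^\circ|^2(X)\le C(\|W\|^2\mathcal D+\mathcal R)(X+\mathbf e_l).$$
*Moreover, $|\partial_ng|^2\le CJ\mathcal D^0$. In Family I,*
$$w_t=\mathbb E\Big[\int_t^{T_1}e^{-(s-t)}\big(b_s-\gamma\langle G_s,Z_s\rangle\big)ds\,\Big|\,\mathcal H_t\Big]. \tag{A.12}$$

*Proof.* A change of initial state changes the intensity at time $t$ by an amount of order $e^{-t}$. By Girsanov's theorem, the corresponding laws of the events are equivalent on the whole half-line. The first two derivatives of the log-likelihood ratio in the initial state are bounded by a $p$-dependent multiple of $1+\int_0^\infty e^{-t}d\bar N(t)$. This variable has all exponential moments, uniformly in the state. We may therefore differentiate under the expectation, which proves the regularity claims.

The score for $n$ is $-\gamma\sum_j\int e^{-t}(G_j/\lambda_j)\,dM_j$. Its covariance with a functional that has integrand $Z$ is $-\gamma\,\mathbb E\int e^{-t}\langle G,Z\rangle dt$. This gives (A.12). With $|G|\le C\sqrt p$, it also gives the bound on $\partial_ng$.

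For the remaining bounds, fix $n$ and the other arguments, and regard $V$ as a function of $x$. We claim that for $z\in\{0,-e_1,\dots,-e_p\}$ and $0<s\le1$,
$$\sum_k|V(x+z+se_k)-V(x+z)|^2\le Cs^2(\|W\|^2\mathcal D+\mathcal R)(n,x). \tag{A.13}$$
Taking $z=0$ and $s\to0$ gives the bound on $m$. Taking $z=-e_l$ and $s=1$ at the state $X+\mathbf e_l$ gives the bound on $Z^\circ$.

To prove (A.13), put $z^0=z$ and $z^k=z+se_k$. For $0\le k\le p$, let $L^k$ be the likelihood ratio process of $\mathbb P_{(n,x+z^k)}$ with respect to $\mathbb P_{(n,x)}$. Then
$$dL^k=L^k_-\sum_j\frac{u^k_j}{\lambda_j}\,dM_j,\qquad u_j^k(t)=h\big(U_j(t-)+e^{-t}(Wz^k)_j\big)-h\big(U_j(t-)\big).$$
Since $|u^k(t)|\le C\|W\|e^{-t}$, Gronwall's inequality gives $\mathbb E(L^k_t)^2\le C$ for all $t\le\infty$.

Let $\Phi(t)$ be the matrix with entries $u_j^k-u_j^0$. By Taylor's theorem, it is $se^{-t}$ times a bounded diagonal matrix times $W$, plus a matrix whose entries are bounded in absolute value by $Cs^2e^{-2t}W_{jk}^2$. The row and column sums of $(W_{jk}^2)$ are at most $\|W\|^2$. Schur's test therefore gives
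$$\|\Phi(t)\|\le Cs\|W\|e^{-t}.$$

For a unit vector $v$, put $\Xi=\sum_{k\ge1}v_k(L^k-L^0)$. Then $d\Xi=\sum_j(\xi_j/\lambda_j)\,dM_j$, where
$$\xi=\Phi\,(v_kL^k_-)_{k\ge1}+\Xi_-\,u^0 .$$
Thus $\mathbb E|\xi_t|^2\le C\|W\|^2e^{-2t}(s^2+\mathbb E\Xi_t^2)$. Gronwall's inequality yields
$$\mathbb E\Xi_\infty^2\le Cs^2,\qquad \mathbb E|\xi_t|^2\le Cs^2\|W\|^2e^{-2t}.$$

Let $F^k$ be $F$ computed from the same events and the initial value $x+z^k$. The time $\tau$ is unchanged, since it does not depend on $x$. The definitions of $[f]$ and $\mathcal R$ give
$$\mathbb E\sum_{k\ge1}|F^k-F^0|^2\le s^2\mathcal R,\qquad \mathbb E|F^0-F|^2\le\mathcal R .$$
Now
$$\sum_{k\ge1}v_k\{V(x+z^k)-V(x+z^0)\}=\mathbb E\sum_{k\ge1}v_kL^k_\infty(F^k-F^0)+\mathbb E\,\Xi_\infty(F^0-F)+\mathbb E\int_0^\infty\langle\xi_t,Z_t\rangle\,dt .$$
The first two terms are at most $Cs\sqrt{\mathcal R}$. The third is at most
$$\Big(\mathbb E\int_0^\infty e^t|\xi_t|^2dt\Big)^{1/2}\sqrt{\mathcal D}\le Cs\|W\|\sqrt{\mathcal D}.$$
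Taking the supremum over $v$ proves (A.13). $\square$

**Lemma 3.** *Identities (A.1) and (A.2) hold in both families.*

*Proof.* In Family I, the semigroup property gives $\mathcal LV=-q$, which is (A.1). Equation (A.2) is the differential form of (A.12).

In Family II, the triple $Y=(n,x,r)$ moves between events along the flow $\varphi_t$ of the vector field
$$\mathcal A=-n(\partial_n+\partial_r)-\langle x,\nabla\rangle .$$
Conditioning on the first event gives, as long as the last coordinate is nonnegative,
$$V(\varphi_tY)-V(Y)=-\int_0^t\langle\lambda,Z\rangle(\varphi_sY)\,ds .$$
By Lemma 2 we may differentiate in $x$:
$$e^{-t}m(\varphi_tY)-m(Y)=-\int_0^te^{-s}\,\nabla\langle\lambda,Z\rangle(\varphi_sY)\,ds .$$

So $V$ and $m$ are locally Lipschitz along the flow and in $x$. These directions span each leaf $\{n-r=\text{const}\}$, and jumps map leaves to leaves. Both integrands are therefore continuous on leaves. Consequently $V$ is continuously differentiable on each leaf, up to $r=0$, and $m$ is continuously differentiable along the flow. In particular, $w$ exists. The two equations become
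$$nw=\langle\lambda,Z\rangle-\langle x,m\rangle,\qquad \mathcal Am=m-W^{\mathrm T}(G_jZ_j)_j-\sum_j\lambda_jD_jm .$$
The first is (A.1). We differentiate it along the flow, using
$$\mathcal A\lambda_j=G_j\{\gamma n-(Wx)_j\},\qquad \mathcal AZ_j=-nD_jw-\langle x,D_jm\rangle,$$
$$\mathcal A\langle x,m\rangle=-\sum_j(Wx)_jG_jZ_j-\sum_j\lambda_j\langle x,D_jm\rangle .$$
The terms in $Wx$ and $D_jm$ cancel, leaving
$$-nw+n\,\mathcal Aw=\gamma n\langle G,Z\rangle-n\langle\lambda,Dw\rangle .$$
Hence $\mathcal Aw+\langle\lambda,Dw\rangle=w+\gamma\langle G,Z\rangle$. Dynkin's formula gives (A.2). $\square$
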